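# A Contraction Threshold for Jacobian Averaging in the Adaptive Simultaneous Perturbation Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—Adaptive simultaneous perturbation stochastic approximation (SPSA) takes Newton-type steps using a weighted average of past Jacobian estimates. Its convergence theory assumes that this random average always yields a stabilizing direction. This paper determines how far that assumption can be replaced by a condition on the problem. We consider root-finding in dimension $p$ when the identity minus the function is a Euclidean contraction with constant $q<1$, under regularity conditions on the function, noise, and gains. With the Jacobian estimate projected onto its known range, the algorithm converges almost surely if $q^2<1/2+1/(2p+2)$. If $p\ge4$ is even, $q^2>1/2+1/p$, and the averaging weights are small relative to the step sizes, there is a smooth problem on which it fails. With noise of full support, failure has positive probability from every initial condition. For gains whose weight-to-step ratio is eventually monotone and $p\ge4$, we further show that convergence holds for all $q<1$ if and only if that ratio tends to infinity. With the standard step sizes, this excludes both the variance-optimal weights and the simple average.**

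***Index Terms*—Adaptive estimation, contraction mapping, Jacobian matrix, limit cycle, root-finding, simultaneous perturbation stochastic approximation (SPSA), stochastic Newton–Raphson method.**

## I. Introduction

Stochastic approximation (SA) can be made asymptotically efficient by multiplying each measurement by the inverse of an estimated Jacobian matrix. The adaptive SPSA algorithm of Spall [10] obtains that estimate by averaging inexpensive per-iteration estimates. Spall [11] improves the average by adding a feedback term and choosing the weights that minimize its asymptotic variance. This paper studies the range of problems on which the resulting algorithm converges.

The task is to find the root $\theta^*$ of $g:\mathbb R^p\to\mathbb R^p$ from noisy values of $g$. Let $H(\theta)$ be the Jacobian matrix, let $H^*=H(\theta^*)$, and let $\|\cdot\|$ denote the Euclidean or spectral norm. The convergence theorems of [10] and [11] rely on their condition C.4, which requires the preconditioned mean step to point toward $\theta^*$ at every iteration. That condition concerns matrices produced by the algorithm. One would prefer a condition on $g$ alone, and a natural candidate is

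$$\|H(\theta)-I\|\le q<1\quad\text{for all }\theta. \tag{1.1}$$

Under (1.1), $g$ is Lipschitz and strongly monotone, and its root is the fixed point of a contraction. Every average of its Jacobians is uniformly invertible. Both the Robbins–Monro algorithm and the continuous Newton flow converge globally.

We show that the adaptive algorithm can nevertheless fail. Let $\varepsilon$ be the limiting ratio of the averaging weight to the step size. Under the conditions of Section II, with noise of full support in the negative statements, the results are as follows.

1. If $q^2<1/2+1/(2p+2)$, the algorithm with a projected Jacobian estimate converges for every $\varepsilon$ (Theorem 1).
2. If $p\ge4$ and $q^2>1/2+1/(2\lfloor p/2\rfloor)$, a single smooth $g$ defeats the algorithm for all sufficiently small $\varepsilon\ge0$ (Theorem 2).
3. If $p\ge2$ and $0<\varepsilon<\infty$, the algorithm fails on some $g$ satisfying (1.1), with an explicit $q<1$ (Theorem 3).

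For slow averaging, the critical contraction constant is therefore $1/\sqrt2$ plus a term of exact order $1/p$. The case $\varepsilon=0$ includes the optimal weights of [11] with step sizes of order $k^{-\alpha}$, $1/2<\alpha<1$. The examples do not contradict [11], because they violate C.4.

Multivariate stochastic Newton methods with estimated Jacobians were developed by Ruppert [9] and Wei [12]. The closest positive results known to us are those of Devraj and Meyn [4] and Chen *et al.* [3], who update the matrix on a faster time scale so that the iterates follow the Newton flow. The case $\varepsilon=\infty$ of Theorem 1 is an instance of their idea. Theorems 2 and 3 show that this separation of time scales is necessary. Godichon-Baggioni and Tarrago [5] give a scalar example in which an unregularized stochastic Newton algorithm does not converge in mean square. In our examples, by contrast, the matrices stay well conditioned and the iterates stay near a stable cycle.

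Several tools are borrowed. Capture of SA by an attractor is studied by Benaïm [1] and Borkar [2]. The correction used for averaging is a perturbed Lyapunov function in the sense of Kushner and Yin [7]. The potential in Section III is the barrier for the spectral-norm ball from Nesterov and Nemirovskii [8].

Section II states the algorithm and conditions, and Section III proves convergence. Sections IV–VI construct the examples. Section VII draws the consequences for optimal weighting.

## II. The Algorithm and Conditions

### A. The Two Recursions

The root-finding algorithm of [11], with Bernoulli perturbations, is

$$\theta_{k+1}=\theta_k-a_k f_k(A_{k+1})^{-1}\,[g(\theta_k)+e_k], \tag{2.1a}$$

$$A_{k+1}=(1-w_k)A_k+w_k(\hat H_k-\hat\Psi_k), \tag{2.1b}$$

where

$$\hat H_k=\frac{g(\theta_k+c_k\Delta_k)-g(\theta_k-c_k\Delta_k)+e_k^+-e_k^-}{2c_k}\,\Delta_k^T,\qquad \hat\Psi_k=f_{k-1}(A_k)(\Delta_k\Delta_k^T-I).$$

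Here $A_{k+1}$ is the matrix called $\overline H_k$ in [11], and $f_k$ is a measurable map into the invertible matrices. All results below also hold without feedback, that is, with $\hat\Psi_k=0$.

Let $\mathcal K=\{A:\|A-I\|\le q\}$, and let $\Pi$ be the projection onto $\mathcal K$ in the Frobenius norm. The letter $C$ denotes a constant that may change between uses. We use the following conditions.

**A.1:** The function $g$ is twice continuously differentiable, (1.1) holds, and $(1+\|\theta\|)\|D^2g(\theta)\|$ is bounded.

**A.2:** The noises $e_k,e_k^+,e_k^-$ are independent and identically distributed, with mean zero and finite variance. The components of the $\Delta_k$ are independent symmetric $\pm1$ variables, independent of the noises.

**A.3:** We have $a_k,c_k>0$, $0<w_k\le1$, $c_k\to0$, $\sum a_k=\sum w_k=\infty$, and $\sum(a_k^2+w_k^2/c_k^2)<\infty$. The ratio $\varepsilon_k=w_k/a_k$ is eventually monotone, with limit $\varepsilon\in[0,\infty]$.

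**A.4:** We have $\|f_k(A)\|\le C(1+\|A\|)$, and $f_k(A)-A\to0$ uniformly on $\mathcal K$.

Condition A.4 covers $f_k=\Pi$. It also covers the map $A+\delta_kI$, $\delta_k\to0$, suggested in [11], with singular values of that map replaced by the matrix $I$.

Let $\mathcal F_k$ be the history before iteration $k$. Since $E(\Delta_k\Delta_k^T)=I$, a Taylor expansion gives

$$\hat H_k-\hat\Psi_k=H(\theta_k)+b_k+M_k, \tag{2.2}$$

where $\|b_k\|\le Cc_k$, $E(M_k|\mathcal F_k)=0$, and $E(\|M_k\|^2|\mathcal F_k)\le C(c_k^{-2}+\|f_{k-1}(A_k)\|^2)$. The associated differential equation is

$$\dot\theta=-A^{-1}g(\theta),\qquad \dot A=\varepsilon\,[H(\theta)-A]. \tag{2.3}$$

### B. Standard Gains

Let $a_k=a/(k+1+k_0)^\alpha$ and $c_k=c/(k+1)^\gamma$, with $k_0\ge0$, $1/2<\alpha\le1$, and $0<\gamma\le1/2$. The optimal weights of [11, (4.3)] are

$$w_k=c_k^2\Big/\sum_{i=0}^kc_i^2 . \tag{2.4}$$

These sequences satisfy A.3. Only the monotonicity needs comment. Put $S_n=\sum_{i=1}^ni^{-2\gamma}$. An integral comparison gives $(1-2\gamma)S_n\le n^{1-2\gamma}-2\gamma$, so

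$$S_n[(1+1/n)^{1-2\gamma}-1]\le n^{-2\gamma}-2\gamma/n\le(n+1)^{-2\gamma}.$$

Hence $nw_{n-1}=n^{1-2\gamma}/S_n$ is nonincreasing, while $na_{n-1}$ is nondecreasing. The limit of the ratio is

$$\varepsilon=0\ \text{ if }\alpha<1,\qquad \varepsilon=(1-2\gamma)/a\ \text{ if }\alpha=1. \tag{2.5}$$

The simple average $w_k=1/(k+1)$ satisfies A.3 when $\gamma<1/2$, with $\varepsilon=0$ or $\varepsilon=1/a$ in the same two cases.

## III. Convergence Theory

### A. An Inequality for Averaged Jacobians

The rate at which $\|g\|$ decreases along (2.3) is at least

$$\mu(H,A)=\min_{\|z\|=1}\frac{\langle Az,Hz\rangle}{\|Az\|^2}.$$

For $A,H\in\mathcal K$, both $Az$ and $Hz$ lie within angle $\arcsin q$ of $z$. Thus $\mu>0$ when $q<1/\sqrt2$. For larger $q$, $\mu$ can be negative. The next lemma shows that, slightly above $1/\sqrt2$, this forces an increase in a bounded function of $A$.

*Lemma 1:* Let $r^2=(p+2)/(2p+2)$ and $q<r$. Define $\Phi(A)=\log\det[r^2I-(A-I)^T(A-I)]$. For all $A,H\in\mathcal K$,

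$$\mu(H,A)+\frac{D\Phi(A)[H-A]}{p(p+3)}\ \ge\ \frac{r^2-q^2}{2}. \tag{3.1}$$

*Proof:* Put $B=A-I$, $E=H-I$, and

$$R=r^2I-B^TB,\qquad N=r^2I-E^TE+(E-B)^T(E-B).$$

Both $R$ and $N$ are positive definite, and $D\Phi(A)[H-A]=\operatorname{tr}(R^{-1}N)-p$.

Let the unit vector $z$ attain $\mu$. Write $b=Bz$, $e=Ez$, and $y=z+b$, and set

$$\sigma=\frac2{p(p+3)},\quad m=1-r^2,\quad n=1-\|b\|^2,\quad t=\frac{\sigma}{n-m},\quad \Lambda=t+\frac1n .$$

Since $\operatorname{tr}(R^{-1}N)\ge z^TNz/z^TRz$, it suffices to prove

$$J:=\frac{2\langle y,z+e\rangle}{\|y\|^2}+t\,(r^2+\|b\|^2-2\langle b,e\rangle)\ \ge\ \sigma p+r^2-q^2 . \tag{3.2}$$

Let $v=y/\|y\|^2-tb$. The identities $2\langle y,z\rangle=\|y\|^2+n$ and $2\langle y,b\rangle=\|y\|^2-n$ give

$$J=1+\frac n{\|y\|^2}+t(r^2+1-n)+2\langle v,e\rangle,\qquad \frac{\|v\|^2}{\Lambda}=\frac n{\|y\|^2}+\frac{t^2}\Lambda-tn .$$

Using $2\langle v,e\rangle\ge-\Lambda q^2-\|v\|^2/\Lambda$ and $\Lambda\ge1$, we obtain

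$$J-(r^2-q^2)\ \ge\ 1-\frac{r^2}n+\frac t{1+tn}=1-\frac{r^2}n+\frac{\sigma}{(1+\sigma)n-m}.$$

By the Cauchy–Schwarz inequality and the definitions of $r$ and $\sigma$,

$$\frac{\sigma}{(1+\sigma)n-m}+\frac{\sigma p^2/4}{m}\ \ge\ \frac{\sigma(1+p/2)^2}{(1+\sigma)n}=\frac{r^2}n .$$

Finally, $1-\sigma p^2/(4m)=2/(p+3)=\sigma p$. This proves (3.2). *Q.E.D.*

### B. Almost Sure Convergence

*Theorem 1 (Convergence):* Let A.1–A.3 hold and let $f_k=\Pi$. Suppose that either $q^2<1/2+1/(2p+2)$ or $\varepsilon=\infty$. Then $\theta_k\to\theta^*$ and $A_k\to H^*$ almost surely (a.s.).

*Proof:* We reduce the problem to a pathwise inequality, show that a favorable set is visited infinitely often, and show that a late visit is permanent.

*Part (i): Pathwise inequality.* We use the elementary fact that $x_{k+1}=(1-w_k)x_k+o(w_k)+s_k$ implies $x_k\to0$ whenever $\sum s_k$ converges. To see this, add the tail $\sum_{j\ge k}s_j$ to $x_k$, which absorbs $s_k$ into the $o(w_k)$ term.

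Define $\tilde A_0=I$ and $\tilde A_{k+1}=(1-w_k)\tilde A_k+w_kH(\theta_k)$. Then $\tilde A_k\in\mathcal K$. The martingale $\sum w_kM_k$ converges a.s., so (2.2) gives $A_k-\tilde A_k\to0$. Hence also $\Pi(A_{k+1})-\tilde A_k\to0$.

For rational $\rho>0$, put $\ell(\theta)=\frac12\log(1+\|g(\theta)\|^2/\rho^2)$ and

$$\lambda_k=\frac{\|g(\theta_k)\|^2}{\rho^2+\|g(\theta_k)\|^2},\qquad \mu_k=\mu(H(\theta_k),\tilde A_k).$$

By A.1, the gradient of $\ell$ is bounded and its Hessian is $O((1+\|\theta\|)^{-2})$. The step in (2.1a) has norm at most $Ca_k(1+\|\theta_k\|+\|e_k\|)$, which is eventually below $(1+\|\theta_k\|)/2$ a.s. Taylor's theorem therefore gives

$$\ell(\theta_{k+1})-\ell(\theta_k)\le-a_k\lambda_k\mu_k+o(a_k)+s_k . \tag{3.3}$$

Here $s_k$ is a martingale difference with variance $O(a_k^2)$, plus a term of order $a_k^2(1+\|e_k\|^2)$. Thus $\sum s_k$ converges a.s. Fix a sample path on which these statements hold for every rational $\rho$.

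*Part (ii): Favorable times.* We claim that there is $c\in(0,1]$ such that, for every $\delta>0$,

$$\mu_k\ge c/2\ \text{ and }\ \|g(\theta_k)\|\le\delta/2\quad\text{for infinitely many }k. \tag{3.4}$$

First let $\varepsilon<\infty$, and take $c=(r^2-q^2)/2$. Multiply (3.3) by $\varepsilon_k$ if $\varepsilon=0$, and by $\varepsilon$ otherwise. The multipliers are eventually nonincreasing and $\ell\ge0$. Summation by parts shows that the partial sums of $\sum w_k[\lambda_k\mu_k+o(1)]$ are bounded above.

The function $\Phi$ is smooth on a neighborhood of $\mathcal K$, and $\sum w_k^2<\infty$. Hence the partial sums of $\sum w_kD\Phi(\tilde A_k)[H(\theta_k)-\tilde A_k]$ are bounded. By Lemma 1, the partial sums of

$$\sum w_k\,[\,c-(1-\lambda_k)\mu_k+o(1)\,]$$

are bounded above. It follows that $(1-\lambda_k)\mu_k\ge c/2$ infinitely often. Since $\mu_k\le2/(1-q)$, at those times $\mu_k\ge c/2$ and $\|g(\theta_k)\|\le C\rho$, with $C$ independent of $\rho$. This proves (3.4).

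Now let $\varepsilon=\infty$. Condition A.1 implies $\|H(\theta')-H(\theta)\|\le C\|\theta'-\theta\|/(1+\|\theta\|)$. Thus $d_k=\|\tilde A_k-H(\theta_k)\|$ satisfies

$$d_{k+1}\le(1-w_k)d_k+Ca_k(1+\|e_k\|).$$

Since $a_k=o(w_k)$ and $\sum a_k(\|e_k\|-E\|e_k\|)$ converges a.s., we have $d_k\to0$ and $\mu_k\to1$. Summing (3.3) gives $\liminf\lambda_k=0$. Hence (3.4) holds with $c=1$.

*Part (iii): A late visit is permanent.* Put $c'=c(1-q)^2/8$. Take any $\delta$ so small that $\|g(\theta)\|\le\delta$ implies $\|H(\theta)-H^*\|\le c'/2$. The set

$$\mathcal S=\{A\in\mathcal K:\langle Az,H^*z\rangle\ge3c'\text{ for all unit }z\}$$

is convex. It contains $H(\theta)$ whenever $\|g(\theta)\|\le\delta$, and it contains $\tilde A_k$ at every time in (3.4). After such a time, $\tilde A_k$ therefore remains in $\mathcal S$ as long as $\|g(\theta_k)\|\le\delta$. During that period $\mu_k\ge c'/2$.

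Suppose that $\|g(\theta_k)\|$ first exceeds $\delta$ at a later time $N$. Let $n<N$ be the last time at which $\|g(\theta_n)\|\le\delta/2$. If the visit was late enough, then $-a_k\lambda_k\mu_k+o(a_k)\le0$ for $n<k<N$. Hence

$$\ell(\theta_N)-\ell(\theta_n)\le Ca_n+\sum_{k=n}^{N-1}s_k.$$

The left side exceeds a fixed positive number, while the right side tends to zero as the visit becomes later. So $\|g(\theta_k)\|\le\delta$ eventually. As $\delta$ is arbitrarily small, $\theta_k\to\theta^*$. Then $\tilde A_k\to H^*$ and $A_k\to H^*$. *Q.E.D.*

## IV. From Stable Cycles to Nonconvergence

### A. Extending a Local Construction

The next lemma allows us to specify $g$ only near a closed curve.

*Lemma 2:* Let $\Gamma\subset\mathbb R^p\setminus\{0\}$ be a smooth embedded closed curve, and let $\|G-I\|<q$. Suppose that $g_0$ is smooth near $\Gamma$, and that $g_0(\theta)=G\theta$ and $\|Dg_0(\theta)-I\|<q$ on $\Gamma$. Then there is a $C^\infty$ function $g$ satisfying A.1 that equals $g_0$ near $\Gamma$ and equals $G\theta$ outside a small neighborhood of $\Gamma$. In particular, $\theta^*=0$ and $H^*=G$.

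*Proof:* For small $\delta$, choose a smooth $\chi:[0,\infty)\to[0,1]$ that equals one near zero, vanishes beyond $\delta$, and satisfies $|t\chi'(t)|\le\delta$. A slowly varying function of $\log t$ will do. Put

$$g(\theta)=G\theta+\chi(\operatorname{dist}(\theta,\Gamma))\,[g_0(\theta)-G\theta].$$

The bracket is $O(\operatorname{dist}(\theta,\Gamma))$, so $Dg=(1-\chi)G+\chi Dg_0+O(\delta)$. By convexity, this lies in $\mathcal K$ when $\delta$ is small. *Q.E.D.*

### B. Traps

Write $Z=(\theta,A)$. Let $\mathcal N$ be a compact set on which $\theta\ne\theta^*$, $A\ne H^*$, and $A$ is interior to $\mathcal K$. We call $\mathcal N$ a *trap for* $\varepsilon<\infty$ if there are a number $\nu>0$ and finitely many functions $U_i(Z,t)$, smooth near $\mathcal N\times\{\varepsilon\}$, with the following properties.

**T.1:** The function $\max_iU_i(Z,\varepsilon)$ exceeds $1$ on the boundary of $\mathcal N$ and is below $1/2$ somewhere in $\mathcal N$.

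**T.2:** If $t>0$, $|t-\varepsilon|\le\nu$, $Z\in\mathcal N$, $\max_jU_j(Z,t)\le1$, and $U_i(Z,t)\ge1/2$, then for all $\|u\|,\|b\|\le\nu$,

$$\partial_\theta U_i\,[-A^{-1}g(\theta)+u]+t\,\partial_AU_i\,[H(\theta)-A+b]\le0 .$$

We say that the algorithm *fails on* $g$ if, from every initial condition, $(\theta_k,A_k)$ has positive probability of eventually remaining in a compact set on which $\theta\ne\theta^*$ and $A\ne H^*$.

*Lemma 3:* Let A.1–A.4 hold, and let the noise distribution have support $\mathbb R^p$. If there is a trap for $\varepsilon$, the algorithm fails on $g$.

The proof is in the Appendix.

For small $\varepsilon$, traps can be obtained by averaging. Call a periodic orbit *linearly stable* if all its nontrivial Floquet multipliers lie in the open unit disk. Such an orbit attracts nearby solutions exponentially, and it persists, smoothly and with the same property, under small smooth changes of parameters (see [6]). A linear map is *Hurwitz* if all its eigenvalues have negative real part.

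*Lemma 4:* Let $g$ be smooth and satisfy A.1, and let $A^\circ\ne H^*$ be interior to $\mathcal K$. Suppose that $\dot\theta=-A^{-1}g(\theta)$, with $A=A^\circ$ held fixed, has a linearly stable periodic orbit. For $A$ near $A^\circ$, let $\Gamma_A$ be the continued orbit, and let $\mathcal H(A)$ be the time average of $H$ over it. If $\mathcal H(A^\circ)=A^\circ$ and $D\mathcal H(A^\circ)-\mathrm{id}$ is Hurwitz, then there is $\varepsilon_0>0$ such that a trap exists for every $\varepsilon\in[0,\varepsilon_0]$.

*Proof:* Let $\phi^A_\tau$ be the flow with $A$ fixed. For a large fixed $T$, define

$$V(\theta,A)=\int_0^T\operatorname{dist}(\phi_\tau^A\theta,\Gamma_A)^2\,d\tau .$$

Near the orbit, $V$ is smooth and comparable to $\operatorname{dist}(\theta,\Gamma_A)^2$. Its derivative along the flow is at most $-cV$ for some $c>0$.

The function $H-\mathcal H(A)$ has mean zero on $\Gamma_A$. Integrate it along $\Gamma_A$ and extend the result by nearest-point projection. This gives a smooth matrix function $K(\theta,A)$ whose derivative along the flow is $H(\theta)-\mathcal H(A)+O(V^{1/2})$.

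The Hurwitz assumption provides an inner product on matrices for which, after reducing $c$,

$$\langle A-A^\circ,\mathcal H(A)-A\rangle_*\le-c\|A-A^\circ\|_*^2$$

near $A^\circ$. Put

$$U_1=V/\rho_1^2,\qquad U_2=\|A-A^\circ-tK\|_*^2/\rho_2^2,\qquad \mathcal N=\{V\le2\rho_1^2,\ \|A-A^\circ\|_*\le2\rho_2\}.$$

Along the perturbed vector field in T.2,

$$\dot V\le-cV+O(\nu+t),\qquad \dot A-t\dot K=t\,[\mathcal H(A)-A+O(\rho_1+\nu+t)].$$

Choose first $\rho_2$ small, then $\rho_1$ small relative to $\rho_2$, and finally $\nu$ and $\varepsilon_0$ small relative to $\rho_1^2$. Then T.1 and T.2 hold. *Q.E.D.*

## V. Nonconvergence With Slow Averaging

The example in this section is a cycle whose tangent visits many directions. At each point, the motion depends on the Jacobian only through its action on the tangent. The average of the Jacobian is determined mostly by its action on the other directions. We choose the two actions so that the average sustains the cycle.

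*Theorem 2 (Slow Averaging):* Let $p\ge4$, $d=\lfloor p/2\rfloor$, and $1/2+1/(2d)<q^2<1$. There are a number $\varepsilon_0>0$ and a $C^\infty$ function $g$, satisfying A.1 and linear outside a bounded set, with the following property. The algorithm fails on $g$ whenever A.2–A.4 hold, the noise has full support, and $0\le\varepsilon\le\varepsilon_0$.

*Proof:* We construct the cycle, prove that it is stable for fixed $A$, and then prove that the averaged matrix equation is stable.

*Part (i): Construction.* Identify the first $2d$ coordinates with $\mathbb C^d$. Inner products, transposes, and traces remain real. Let $I_d$ be the orthogonal projection onto $\mathbb C^d$. If $p$ is odd, the maps $A^\circ$, $F$, and $G$ below act as the identity on the last coordinate.

Put $\omega=\sqrt{d/(d+2)}$, and let $A^\circ$ be multiplication by $(d-1)/[d(1-i\omega)]$. Direct calculation gives

$$|-i\omega A^\circ-1|^2=\frac{d^2+\omega^2}{d^2(1+\omega^2)}=\frac{d+1}{2d},\qquad \Big|\frac{d+i\omega}{d-1}A^\circ-1\Big|^2=\frac{\omega^2(d+1)^2}{d^2(1+\omega^2)}=\frac{d+1}{2d}. \tag{5.1}$$

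Let $\eta>0$ be small and let $L\ge\eta^{-2}$ be an integer. Constants in the $O(\cdot)$ terms below depend only on $p$. Define $\omega_j=\omega(1+j/L)$ for $1\le j\le d$, $\Omega=\operatorname{diag}(\omega_j)$, and

$$z(\varphi)=d^{-1/2}(e^{i\omega_j\varphi})_{j=1}^d,\qquad \Gamma(\varphi)=(i\Omega)^{-1}z(\varphi).$$

The curve $\Gamma$ has unit tangent $z$ and period $2\pi L/\omega$. It is embedded, because the ratio of its first two coordinates determines $\varphi$ modulo the period. Primes denote derivatives in $\varphi$, and $\operatorname{av}$ denotes the average over a period.

Let $P$ and $Q$ be the orthogonal projections onto $\operatorname{span}\{z,iz\}$ and $\operatorname{span}\{iz\}$, and let $Y=2Q-P$. The entries of $P$ involve only the frequencies $\omega_j-\omega_l$. Those of $Y$ involve only $\pm(\omega_j+\omega_l)$. We have $\operatorname{av}P=I_d/d$, $\operatorname{av}Q=I_d/(2d)$, and $P'=O(\eta^2)$. On $\mathbb C^d$, set

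$$F=-i\Omega P+\frac{d-\eta/2+i\Omega}{d-1}(I_d-P)+\eta Q .$$

Then $Fz=-z'$ and $\operatorname{av}F=I$.

A point near $\Gamma$ has the form $\theta=\Gamma(\varphi)+\xi$ with $\xi\perp z$. Write $x=\langle iz,\xi\rangle$, and define

$$h(\theta)=-z+F\xi+\tfrac12\eta\omega x^2\,iz,\qquad g_0=A^\circ h,\qquad G=-iA^\circ\Omega .$$

On $\Gamma$ we have $g_0=G\theta$ and $Dg_0=A^\circ F$. By (5.1), both $\|G-I\|$ and $\|A^\circ F-I\|$ are at most $\sqrt{(d+1)/(2d)}+O(\eta)$. This is less than $q$ for small $\eta$, so Lemma 2 supplies $g$.

For $A=A^\circ$, the curve $\Gamma$ is a periodic orbit traversed at unit speed. The average of $H$ on it is $A^\circ\operatorname{av}F=A^\circ$. In particular, $A^\circ$ is interior to $\mathcal K$. Also $A^\circ\ne G$. It remains to check the two stability assumptions of Lemma 4.

*Part (ii): Stability of the orbit.* Write $A=A^\circ(I+X)$ and $\dot\varphi=1+y$. To first order in $(\xi,X)$, the equation $\dot\theta=-(I+X)^{-1}h$ reads

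$$yz+\xi'=-F\xi-Xz . \tag{5.2}$$

Let $\xi_\perp=(I-P)\xi$. By the definition of $F$,

$$F\xi=\omega xz+\eta x\,iz+F_0\xi_\perp+O(\eta^2\|\xi\|),$$

where $F_0$ is multiplication by $(d-\eta/2+i\omega)/(d-1)$ on $\mathbb C^d$ and by one on any last coordinate. Hence $\langle\xi,F\xi\rangle\ge\eta\|\xi\|^2/2$ for small $\eta$. Taking the inner product of (5.2) with $\xi$ gives

$$\tfrac12(\|\xi\|^2)'\le-\tfrac12\eta\|\xi\|^2+\|X\|\|\xi\| .$$

With $X=0$, this proves linear stability. For general $X$, it shows that the periodic solution of (5.2), which is the first-order displacement of the orbit, satisfies $\|\xi\|\le2\|X\|/\eta$.

Now take inner products of (5.2) with $z$ and $iz$. Since $\langle z,\xi'\rangle=-\langle z',\xi\rangle$ and $z'=i\omega z+O(\eta^2)$, we find

$$y=-\langle z,Xz\rangle+O(\eta\|X\|),\qquad x'=-\eta x-\langle iz,Xz\rangle+O(\eta\|X\|)=O(\|X\|). \tag{5.3}$$

*Part (iii): Stability of the average.* To first order in $\xi$,

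$$Dh=F+(F'\xi)z^T+\eta\omega xQ .$$

Moreover, $F'\xi=-\eta\omega xz+O(\eta^2\|\xi\|)$ and $Q-zz^T=Y$. Thus, along the displaced orbit and to first order in $X$,

$$Dh=F+\eta\omega xY+O(\eta\|X\|).$$

All frequencies of $Y$ have modulus at least $2\omega$, so $Y$ has a periodic antiderivative of size $O(1)$. Integration by parts and (5.3) give $\operatorname{av}(xY)=O(\|X\|)$.

Time along the displaced orbit has first-order density $1-y$ with respect to $\varphi$. The derivative at zero of $X\mapsto(A^\circ)^{-1}\mathcal H(A^\circ(I+X))$ is therefore

$$X\mapsto\operatorname{av}[(F-I)\langle z,Xz\rangle]+O(\eta\|X\|). \tag{5.4}$$

Put $P_0=P-I_d/d$. Then

$$F-I=-\frac{d(1+i\omega)}{d-1}P_0+O(\eta),\qquad \langle z,Xz\rangle=\tfrac12\operatorname{tr}[(P-Y)X].$$

For small $\eta$, the matrices $P_0$ and $Y$ have no common frequency. Hence the map (5.4) equals $\mathcal L+O(\eta)$, where

$$\mathcal LX=-\frac{d(1+i\omega)}{2(d-1)}\,\mathcal CX,\qquad \mathcal CX=\operatorname{av}[P_0\operatorname{tr}(P_0X)].$$

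The operator $\mathcal C$ is positive semidefinite in the Frobenius inner product. It does not depend on $\eta$ or $L$, because $P$ is a fixed periodic function of $\omega\varphi/L$.

Each matrix $\mathcal CX$ is symmetric and complex linear. So $i\,\mathcal CX$ is skew-symmetric and is annihilated by $\mathcal C$. Consequently,

$$\mathcal C\mathcal L=-\frac d{2(d-1)}\,\mathcal C^2.$$

If $X$ is an eigenvector of the complexification of $\mathcal L$ with a nonzero eigenvalue, then $\mathcal CX\neq0$. The last identity then shows that the eigenvalue is real and negative. Thus $\mathcal L-\mathrm{id}$ is Hurwitz, and so is $D\mathcal H(A^\circ)-\mathrm{id}$ for small $\eta$. Lemmas 4 and 3 complete the proof. *Q.E.D.*

## VI. Nonconvergence With Comparable Weights and Step Sizes

One might try to restore convergence by making $w_k$ a large constant multiple of $a_k$. No constant suffices, even in the plane.

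*Theorem 3 (Single Time Scale):* Let $p\ge2$, $0<\varepsilon<\infty$, and

$$1-\frac{3\varepsilon}{\varepsilon^2+8\varepsilon+4}<q^2<1. \tag{6.1}$$

There is a $C^\infty$ function $g$, satisfying A.1 and linear outside a bounded set, on which the algorithm fails whenever A.2–A.4 hold with this $\varepsilon$ and the noise has full support.

*Proof:* We find a uniformly rotating solution of (2.3), and then stabilize it through the choice of a second derivative of $g$.

*Part (i): A rotating solution.* First let $p=2$, and identify the plane with $\mathbb C$. Put $s=1/\varepsilon$. After rescaling time, (2.3) becomes $A\dot\theta=-sg(\theta)$, $\dot A=H(\theta)-A$. Define

$$\omega=\frac{\sqrt s}2,\quad T=2s+1,\quad b=1+2i\omega,\quad \beta=\frac{s+i\omega}{s+iT\omega},\quad \kappa=b\beta .$$

Then $i\omega(1-\beta)=-s(1-\kappa)$, and

$$|\beta|^2<|\kappa|^2=1-\frac{4\omega^2(s-\omega^2)}{s^2+T^2\omega^2}=1-\frac{3\varepsilon}{\varepsilon^2+8\varepsilon+4}<q^2 .$$

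Near the unit circle, let $g_0(re^{i\varphi})=u(r)e^{i\varphi}$, where

$$u(r)=(1-\kappa)r+2\kappa(r-1)+m(r-1)^2$$

and $m\in\mathbb C$ will be chosen below. The Jacobian of $g_0$ is the map $\zeta\mapsto H_+\zeta+H_-e^{2i\varphi}\bar\zeta$, with $H_\pm=(u'\pm u/r)/2$. At $r=1$ we have $H_+=1$ and $H_-=\kappa$. Hence Lemma 2 applies with $G=1-\kappa$, for every $m$.

Write $A$ in the same form, with coefficients $A_\pm$. The equations become

$$\dot A_+=H_+-A_+,\qquad \dot A_-=H_--(1+2i\dot\varphi)A_-,$$

$$A_+(\dot r+ir\dot\varphi)+A_-(\dot r-ir\dot\varphi)=-su(r). \tag{6.2}$$

The last equation determines $\dot r$ and $\dot\varphi$. We thus have an autonomous system for $(r,A_+,A_-)$. It has the equilibrium $(1,1,\beta)$, at which $\dot\varphi=\omega$.

*Part (ii): Stabilization.* Let $x,y,v_\pm$ be the first-order changes in $r,\dot\varphi,A_\pm$. Note that $x$ and $y$ are real. With $D$ denoting the time derivative, the linearized equations are

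$$(D+1)v_+=(m+\kappa)x,\qquad (D+b)v_-=(m-\kappa)x-2i\beta y,$$

$$i\omega(v_+-v_-)+[(1+\beta)D+2s\kappa]x+i(1-\beta)y=0 .$$

Apply $\frac12(s+iT\omega)(D+1)(D+b)$ to the last equation to eliminate $v_\pm$. The result is

$$[(D+1)N(D)+M]\,x=\omega(D+1)(sD+2s+iT\omega)\,y, \tag{6.3}$$

where $M=-\omega^2(s+iT\omega)(m+\kappa)$ and

$$N(D)=[s+i(s+1)\omega]D^2+b[s(s+1)+iT\omega]D+b(s+i\omega)(s+iT\omega).$$

Next apply $sD+2s-iT\omega$ to (6.3). The right side becomes real, so the imaginary part gives $\chi(D)x=0$, where

$$\chi(D)=(D+1)(n_3D^3+n_2D^2+n_1D+n_0)+\operatorname{Im}[M(sD+2s-iT\omega)].$$

Here the imaginary part is taken coefficientwise, $n_0$ is real, and

$$n_3=s(s+1)\omega,\qquad n_2=2s(s+1)^2\omega,\qquad n_1=(s+1)\omega\,[s(6s+1)+2T\omega^2].$$

The three leading coefficients $\chi_4,\chi_3,\chi_2$ of $\chi$ are therefore positive and independent of $m$. As $m$ ranges over $\mathbb C$, the last term of $\chi$ ranges over all real polynomials of degree at most one. For any $\delta>0$, we may thus choose $m$ so that

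$$\chi(D)=\chi_4D^4+\chi_3D^3+\chi_2(D+\delta)^2 .$$

As $\delta\downarrow0$, two roots approach those of $\chi_4D^2+\chi_3D+\chi_2$, which lie in the open left half-plane. The other two are $-\delta(1+o(1))$. Fix $\delta$ so small that all four have negative real part.

Then $x$ and its derivatives decay exponentially. The operator on the right of (6.3) has roots with real parts $-1$ and $-2$, so $y$ decays as well. So do $v_\pm$. The linearization of (6.2) is therefore Hurwitz.

*Part (iii): The trap.* If $p>2$, let $g_0$, $G$, and the equilibrium value of $A$ act as the identity on the extra coordinates $\theta_\perp$, and apply Lemma 2 in $\mathbb R^p$. In the rotating frame, the additional blocks of $A$ obey closed linearized equations whose eigenvalues have real part $-1$. The linearized equation for $\theta_\perp$ is $\dot\theta_\perp=-s\theta_\perp$ plus terms in those blocks. The full linearization is block triangular and remains Hurwitz.

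Let $U$ be a quadratic Lyapunov function for it. Scale $U$ so that $\mathcal N=\{U\le2\}$ is a small neighborhood of the equilibrium. In the original variables, $U$ is smooth and $\mathcal N$ is compact. On $\mathcal N$ we have $\theta\neq0$, and $A\ne G$ because $\beta\ne0$.

The derivative of $U$ along (2.3) is strictly negative on $\{1/2\le U\le1\}$. By continuity, T.2 holds for small $\nu$. Thus $\mathcal N$ is a trap, and Lemma 3 applies. *Q.E.D.*

## VII. Consequences for Optimal Weighting

By (2.5), the optimal weights give $\varepsilon=0$ whenever $\alpha<1$ or $\gamma=1/2$. Table I shows how closely Theorems 1 and 2 then locate the boundary.

**TABLE I.** Bounds on the contraction constant for $\varepsilon=0$, $f_k=\Pi$, and noise of full support (four decimals).

| Dimension $p$ | Convergence on every $g$ satisfying A.1 for $q$ below | Failure on some such $g$ for $q$ above |
|---|---|---|
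| 4 | 0.7746 | 0.8660 |
| 10 | 0.7385 | 0.7746 |
| 100 | 0.7106 | 0.7141 |
| $p\to\infty$ | 0.7071 | 0.7071 |

Theorem 3 covers the asymptotically efficient step size $a_k=1/(k+1)$ with $\gamma<1/2$. The simple average can then fail once $q^2>10/13$. The optimal weights with $\gamma=1/6$ can fail once $q^2>35/44$.

Changing the weights restores convergence only at a cost in accuracy. Let $w_0=1$, and let $w_{kn}=w_k\prod_{j=k+1}^n(1-w_j)$ be the weight of the $k$th estimate in $A_{n+1}$. The variance criterion of [11, Sect. IV-C] is $V_n=\sum_{k\le n}w_{kn}^2/c_k^2$. Its minimum, attained by (2.4), is $V_n^{\min}=1/\sum_{k\le n}c_k^2$.

*Corollary:* Let $p\ge4$, let A.2 and A.3 hold with noise of full support, and let $f_k=\Pi$.

(a) The algorithm converges a.s. for every $q<1$ and every $g$ satisfying A.1 if and only if $w_k/a_k\to\infty$.

(b) Suppose that it does so converge, that $w_0=1$, that $c_k$ is nonincreasing, and that $\liminf ka_k>0$. Then $V_n/V_n^{\min}\to\infty$.

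*Proof:* Part (a) combines Theorems 1–3. Under the assumptions of (b), it gives $kw_k\to\infty$. Fix $t\in(0,1)$. The indices $k\le(1-t)n$ have total weight $\prod_{(1-t)n<j\le n}(1-w_j)$, which tends to zero. The Cauchy–Schwarz inequality on the remaining indices and the monotonicity of $c_k$ give

$$V_n\ge\frac{1-o(1)}{\sum_{(1-t)n<k\le n}c_k^2}\ge\frac{1-o(1)}{t}\,V_n^{\min}.$$

Now let $t\downarrow0$. *Q.E.D.*

## VIII. Conclusions

The stability assumption in the theory of adaptive SPSA cannot be replaced by strong monotonicity, or even by the contraction condition (1.1). For slow averaging and $p\geq4$, the largest safe value of $q^2$ exceeds $1/2$ by a quantity of order $1/p$. Our two bounds on that quantity differ asymptotically by a factor of two. We have not determined its exact value, nor the exact boundary for a general finite $\varepsilon$.

The examples concern general root-finding and make no claim about minimization with positive definite Hessian estimates. The probability of failure from an arbitrary initial condition is positive, but it may be small.

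The corollary also suggests a simple design. One can keep two averages of the same per-iteration estimates: one with $w_k/a_k\to\infty$ to steer the iterates, and one with the weights (2.4) to report the Jacobian. This requires no additional measurements, and Theorem 1 then gives convergence of the iterates under A.1–A.3 for every $q<1$.

## Appendix

*Proof of Lemma 3:* Put $Z_k=(\theta_k,A_k)$ and $\mathcal T_k=\{Z\in\mathcal N:\max_iU_i(Z,\varepsilon_k)\le1\}$. By T.1, for large $k$ the set $\mathcal T_k$ stays a fixed positive distance from the complement of $\mathcal N$. There is also a fixed nonempty open set $\mathcal O\subset\mathcal N$ on which $\max_iU_i(\cdot,\varepsilon_k)<1/2$ for all large $k$.

*Part (i): Remaining in the trap.* When $Z_k\in\mathcal N$, write

$$Z_{k+1}-Z_k=a_k\big(-A_k^{-1}g(\theta_k)+u_k,\ \varepsilon_k[H(\theta_k)-A_k+b_k]\big)+\zeta_k,$$

where

$$u_k=[A_k^{-1}-f_k(A_{k+1})^{-1}]g(\theta_k),\qquad \zeta_k=(-a_kf_k(A_{k+1})^{-1}e_k,\ w_kM_k).$$

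Let $\tilde\zeta_k=0$ when $Z_k\notin\mathcal N$. Otherwise let $\tilde\zeta_k=\zeta_k$, with the first component replaced by zero if $\|f_k(A_{k+1})^{-1}\|>2/(1-q)$. Since $e_k$ is independent of $(\mathcal F_k,A_{k+1})$, the $\tilde\zeta_k$ are martingale differences. Their conditional variances are at most $C(a_k^2+w_k^2/c_k^2)$.

Fix a small $\delta>0$. By the Markov and Doob inequalities, the event

$$\sum_{k\ge n}\|\tilde\zeta_k\|^2\le\delta^2,\qquad \max_i\sup_{N\ge n}\Big|\sum_{k=n}^N\partial_ZU_i(Z_k,\varepsilon_k)[\tilde\zeta_k]\Big|\le\delta$$

has conditional probability $1-o(1)$ given $\mathcal F_n$, uniformly as $n\to\infty$.

Suppose that this event occurs, that $n$ is large, and that $Z_n\in\mathcal O$. Assume inductively that $Z_k\in\mathcal T_k$ for $n\le k\le N$. For these $k$, the matrix $A_{k+1}$ is within $\delta+o(1)$ of $A_k$ and so lies in $\mathcal K$. By A.4, we then have $\tilde\zeta_k=\zeta_k$ and $\|u_k\|,\|b_k\|\le\nu$. The segment from $Z_k$ to $Z_{k+1}$ also lies in $\mathcal N$.

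By Taylor's theorem, the increment of $U_i(Z_k,\varepsilon_k)$ is $a_k$ times the expression in T.2, plus $\partial_ZU_i[\tilde\zeta_k]$, plus

$$O(a_k^2+\|\tilde\zeta_k\|^2+|\varepsilon_{k+1}-\varepsilon_k|).$$

Sum from the last index in $[n,N]$ at which $U_i<1/2$. By T.2, all drift terms after the first are nonpositive. Using A.3, we get

$$U_i(Z_{N+1},\varepsilon_{N+1})\le\tfrac12+C\delta+o(1)<1.$$

This completes the induction. Hence, given $Z_n\in\mathcal O$ with $n$ large, the process remains in $\mathcal N$ forever with probability at least $1/2$.

*Part (ii): Reaching the trap.* Fix $(\theta',A')\in\mathcal O$. By A.1 and A.4,

$$A_{k+1}=A_k+v_k\Delta_k^T+O(w_k(1+\|A_k\|)),\qquad v_k=\frac{w_k(e_k^+-e_k^-)}{2c_k}.$$

The vector $v_k$ has full support and is independent of $(\mathcal F_k,\Delta_k)$. Fix a basis $\Delta^{(1)},\dots,\Delta^{(p)}$ of sign vectors. The matrix $A'-A_k$ can be written as $\sum_jv^{(j)}\Delta^{(j)T}$, with $\|v^{(j)}\|\le C\|A'-A_k\|$.

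With positive conditional probability, the next $p$ perturbations are these basis vectors and the corresponding $v$'s are as close as desired to the $v^{(j)}$. On such an event,

$$\|A_{k+p}-A'\|\le C\Big(\sup_{j\ge k}w_j\Big)(1+\|A_k-A'\|).$$

Since $w_j\to0$, repeating this argument shows that, for arbitrarily large $n$, the matrix $A_n$ lies in any prescribed neighborhood of $A'$ with positive probability.

Given $\mathcal F_{n-1}$ and $A_n$, the vector $\theta_n$ is an invertible affine function of the independent noise $e_{n-1}$, so it has full support. Thus $P(Z_n\in\mathcal O)>0$ for arbitrarily large $n$, and Part (i) applies. *Q.E.D.*

## References

[1] M. Benaïm, "Dynamics of stochastic approximation algorithms," in *Séminaire de Probabilités XXXIII*, Lecture Notes in Math., vol. 1709. Berlin: Springer, 1999, pp. 1–68.

[2] V. S. Borkar, "On the lock-in probability of stochastic approximation," *Combin. Probab. Comput.*, vol. 11, pp. 11–20, 2002.

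[3] S. Chen, A. M. Devraj, F. Lu, A. Bušić, and S. Meyn, "Zap Q-learning with nonlinear function approximation," in *Adv. Neural Inf. Process. Syst.*, vol. 33, 2020.

[4] A. M. Devraj and S. Meyn, "Zap Q-learning," in *Adv. Neural Inf. Process. Syst.*, vol. 30, 2017.

[5] A. Godichon-Baggioni and P. Tarrago, "Non asymptotic analysis of adaptive stochastic gradient algorithms and applications," arXiv:2303.01370, 2023.

[6] J. K. Hale, *Ordinary Differential Equations*, 2nd ed. Huntington, NY: Krieger, 1980.

[7] H. J. Kushner and G. G. Yin, *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed. New York: Springer, 2003.

[8] Y. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*. Philadelphia, PA: SIAM, 1994.

[9] D. Ruppert, "A Newton-Raphson version of the multivariate Robbins-Monro procedure," *Ann. Statist.*, vol. 13, pp. 236–245, 1985.

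[10] J. C. Spall, "Adaptive stochastic approximation by the simultaneous perturbation method," *IEEE Trans. Automat. Control*, vol. 45, no. 10, pp. 1839–1853, 2000.

[11] J. C. Spall, "Feedback and weighting mechanisms for improving Jacobian estimates in the adaptive simultaneous perturbation algorithm," *IEEE Trans. Automat. Control*, vol. 54, no. 6, pp. 1216–1229, 2009.

[12] C. Z. Wei, "Multivariate adaptive stochastic approximation," *Ann. Statist.*, vol. 15, pp. 1115–1130, 1987.
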